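\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\oT}{\overline{T}}
\newcommand{\oX}{\overline{X}_n}
\DeclareMathOperator*{\ave}{ave}
\numberwithin{equation}{section}

\begin{document}

\title{Shortest confidence intervals for the distance from multivariate reflected symmetry about an unknown center}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately a sample determines the affine invariant $L^2$-distance $D$ of a $d$-variate distribution from the class of reflected symmetric distributions. Confidence intervals must keep their level uniformly over a Sobolev class of order $s$. For $s\ge1$, the shortest interval has the classical length $n^{-2s/(4s+d)}$. For $s<1$, the unknown center costs a logarithmic factor in every dimension, and we find the shortest length together with its constant. For $s<\min(1,d/4)$, we also find the exact local constant at each fixed alternative. It is governed by distributions that have a whole ball of best centers, which turn out to be dense. One affine invariant estimator attains all these bounds. For the mean-centered measure of Henze and Mayer, with its Gaussian weight removed, we obtain the optimal rates for all $s$ and $d$. Near symmetry, this measure is harder to estimate than $D$ by a power of $n$ if, and only if, $d+4s<4$.
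\end{abstract}

\section{Introduction}

There are many tests for symmetry of a multivariate distribution, see, e.g., the review in \cite{huangsen}. A test, however, does not say how far from symmetry the underlying distribution is, and it cannot confirm that symmetry holds approximately. For these purposes, one needs a measure of deviation and a confidence interval for it.

To fix the setting, let $X,X_1,X_2,\ldots$ be independent random vectors in $\R^d$, $d\ge1$, with a common distribution $P$. The hypothesis of {\em reflected symmetry} about an unknown center reads
\[
H_0:\ X-\mu\ \overset{\mathcal D}{=}\ \mu-X\quad\text{for some }\mu\in\R^d.
\]
Nonsingular affine maps preserve $H_0$, and so they should leave a measure of deviation unchanged. Let $\varphi$ be the characteristic function of $\Sigma^{-1/2}(X-\BE X)$, where $\Sigma$ is the covariance matrix of $X$. Henze and Mayer \cite{hm} showed that the affine invariant statistic of Henze, Klar and Meintanis \cite{hkm}, divided by $n$, estimates
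\[
\Delta_a=\int_{\R^d}\big(\operatorname{Im}\varphi(t)\big)^2\exp(-a|t|^2)\dd t .
\]
Building on \cite{beh}, they derived an asymptotic confidence interval for $\Delta_a$, where $a>0$ and the asymmetric distribution $P$ are fixed.

This interval does not yet tell us whether $P$ is close to a symmetric distribution. Its level is guaranteed only pointwise and only off $H_0$. The weight hides asymmetry on scales below $\sqrt a$. Finally, $\Delta_a$ reflects about the mean, which need not be the center of the closest symmetric distribution. We therefore study the limit $\Delta=\lim_{a\downarrow0}\Delta_a$ and the actual $L^2$-distance $D$ from $H_0$. Our aim is to find the shortest intervals that are {\em honest}, i.e., valid uniformly over a Sobolev class of order $s$.

The benchmark is the theory of quadratic functionals. The integrated square of a density can be estimated at the rate $n^{-1/2}+n^{-4s/(4s+d)}$, see \cite{br,laurent}. For the $L^2$-norm itself, the classical rate is $n^{-2s/(4s+d)}$, the same as for testing, see \cite{lns,is}. Minimization of a distance over the center goes back at least to \cite{sn}. The closest work on the cost of such a minimization that we know of is due to Collier \cite{collier}, see also \cite{cd}. He tests whether two signals in white noise agree up to a shift, and his upper and lower bounds differ by a logarithmic factor. We are not aware of minimax results on confidence intervals for $D$ or $\Delta$.

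We show that the benchmark fails for $D$ precisely when $s<1$, whatever the dimension, and we compute the exact constants in this range. The constant depends on the size of $D$: the further a distribution is from symmetry, the more centers can compete for being best. For $\Delta$, the benchmark fails for a different reason, namely the error in estimating the mean.

Several of our tools are borrowed. The weight $(1-|t|^{2s})_+$ comes from sharp minimax testing \cite{ermakov,is}, and maxima over many locations lead to exact logarithmic constants in \cite{lt}. Lemma \ref{lemtail} follows the martingale method of \cite{hrb}. The truncation in Proposition \ref{proplower} is the soft covering argument of information theory \cite{hv}. The free tuples of Section \ref{secest} are a metric version of the Sidon-type sets of additive combinatorics \cite{tv}.

Section \ref{secest} introduces the two measures and their estimators. Section \ref{secnear} treats the whole Sobolev class and neighborhoods of $H_0$, and Section \ref{secfixed} treats fixed alternatives. Section \ref{secexam} illustrates the univariate case. The longer proofs are collected in Section \ref{secproofs}.

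\section{The measures and their estimators}\label{secest}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2(\R^d)$, and
\[
[\varphi]_s^2=\int_{\R^d}|t|^{2s}|\varphi(t)|^2\dd t .
\]
Fix $s>0$ and constants $L,B$. Let $\cF$ be the class of distributions with nonsingular covariance matrix for which $\Sigma^{-1/2}(X-\BE X)$ has a density $f$ and a characteristic function $\varphi$ satisfying
\begin{equation}\label{class}
[\varphi]_s\le L,\qquad \sup f\le B,\qquad \int|x|^4f(x)\dd x\le B.
\end{equation}
This class is affine invariant. We assume that the normal distribution satisfies (\ref{class}) with strict inequalities, and we write $\cF_0$ for the symmetric members of $\cF$.

Put $I_\mu(t)=\operatorname{Im}(e^{-\ii t^\top\mu}\varphi(t))$ and $N(\mu)=\|I_\mu\|$. Plancherel's theorem gives
\begin{equation}\label{profile}
N(\mu)^2=\frac{(2\pi)^d}{4}\|f-f(2\mu-\cdot)\|^2=\frac12\Big(\|\varphi\|^2-(2\pi)^d(f*f)(2\mu)\Big).
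\end{equation}
Our measures of deviation are
\[
\Delta=\Delta(P)=N(0)^2,\qquad D=D(P)=\min_{\mu\in\R^d}N(\mu).
\]
Thus $(2\pi)^{-d/2}D$ is the $L^2$-distance from $f$ to the set of all symmetric densities. Both measures are affine invariant and vanish exactly under $H_0$. We also need
\[
Q=Q(P)=(2\pi)^d\max f*f=\|\varphi\|^2-2D^2 .
\]
A minimizer of $N$ is called a {\em best center}. By Chebyshev's inequality, $\max f*f$ is bounded away from $0$, and $(f*f)(z)\le 8Bd/|z|^2$. Hence there is a constant $R=R(d,B)$ such that every best center has norm at most $R-1$.

Fix $\alpha\in(0,1/2)$. For a functional $\theta$ and a class $\mathcal G\subset\cF$, the length of the shortest honest interval is
\[
\lambda_n(\theta,\mathcal G)=\inf\Big\{\lambda:\ \inf_{P\in\mathcal G}\PP\big(\widehat\theta\le\theta(P)\le\widehat\theta+\lambda\big)\ge1-\alpha\ \text{ for some }\widehat\theta=\widehat\theta(X_1,\ldots,X_n)\Big\}.
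\]
No invariance is required of $\widehat\theta$. Two rates will occur, namely
\[
\psi_n=n^{-2s/(4s+d)},\qquad r_n=\Big(\frac{\log n}{n^2}\Big)^{s/(4s+d)} .
\]

Let $\oX$ and $S_n$ be the sample mean and covariance matrix, and let $Y_j=S_n^{-1/2}(X_j-\oX)$. For an even weight $W$ and a trial center $\nu$, put
\[
U_n(W,\nu)=\frac1{n(n-1)}\sum_{j\ne k}\int_{\R^d}\sin\big(t^\top(Y_j-\nu)\big)\sin\big(t^\top(Y_k-\nu)\big)W(t)\dd t .
\]
Apart from scaling and diagonal terms, the statistic of \cite{hkm} is the case of $\nu=0$ and a Gaussian weight. With $m=\lceil\log n\rceil$, we use the weights
\[
w_T(t)=\min\big\{1,\ (1+m^{-1}-|t/T|^{2s})_+\big\},\qquad T>0 .
\]
Let $T_n=\psi_n^{-1/s}$. We estimate $\Delta$ by $\widehat\Delta_n=U_n(w_{T_n},0)_+$. If $s\ge1$, we estimate $D^2$ by
\[
\widehat D_n^2=\min_{|\nu|\le R}U_n(w_{T_n},\nu)_+ .
\]

For $s<1$, we use a richer family of weights. Given a top frequency $\oT$, put $\eta=m/\oT$. Call a tuple $y=(y_1,\ldots,y_k)$ of points of $\R^d$ {\em $\eta$-free} if $|\sum_jc_jy_j|\ge\eta$ for every nonzero integer vector $c$ with $\sum_j|c_j|\le8$. For an $m$-tuple $y$, let
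\[
a_y(t)=\frac1m\sum_{j=1}^me^{\ii t^\top y_j},\qquad F_y=\min\{1,\sqrt m\,|a_y|^4\},\qquad W_{T,y}=w_T+(w_{\oT}-w_T)F_y .
\]
Let $\mathcal W$ consist of $w_{\oT}$ and of all $W_{T,y}$, where $T\in\{k\oT/m:1\le k\le m\}$ and $y$ is an $\eta$-free $m$-tuple with $|y_j|\le n$. If $s<1$, we take
\begin{equation}\label{minmax}
\oT=r_n^{-1/s}(\log n)^{1/(2d)},\qquad \widehat D_n^2=\min_{|\nu|\le R}\ \max_{W\in\mathcal W}U_n(W,\nu)_+ .
\end{equation}
The weight $W_{T,y}$ adds a thin set of frequencies to $w_T$. This adds almost no noise. We shall see that, for all but a few centers, a suitable choice of $y$ halves the worst-case bias.

An affine map of the data changes $Y_1,\ldots,Y_n$ by a common orthogonal map. Since $\mathcal W$ is closed under such maps, all these estimators are affine invariant.

\section{Behavior near symmetry}\label{secnear}

Let $w(t)=(1-|t|^{2s})_+$, and let $v_d$ be the volume of the unit ball. Then $\|w\|^2=8s^2v_d/((2s+d)(4s+d))$. For $s<1$, put
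\[
\beta^*=\frac{2s}{4s+d},\qquad \kappa_\beta=d\Big(\frac2{4s+d}-\beta\Big)>0,\qquad 0\le\beta\le\beta^*.
\]
A ball of radius $n^{-\beta}$ contains about $n^{\kappa_\beta}$ centers at mutual distance $1/T_n$. Define
\begin{eqnarray}
\rho_n(P,\beta)^2&=&\inf_{T>0}\left\{\frac{L^2-[\varphi]_s^2}{2T^{2s}}+\|w\|\,T^{d/2}\,\frac{\sqrt{Q(P)\kappa_\beta\log n}}{n}\right\}\label{defrho}\\
&=&\frac{4s+d}2\left(\frac{L^2-[\varphi]_s^2}d\right)^{\frac d{4s+d}}\left(\frac{2v_d\,Q(P)\,\kappa_\beta}{(2s+d)(4s+d)}\right)^{\frac{2s}{4s+d}}r_n^2,\nonumber
\end{eqnarray}
and let $\rho_n(\beta)=\sup_{P\in\cF_0}\rho_n(P,\beta)$. This is a positive constant times $r_n$. We write $\sim$ if the ratio of two sequences tends to $1$, and $\asymp$ if it stays bounded away from $0$ and $\infty$.

Our first result gives the shortest honest interval over the whole class.

\begin{theorem}\label{thmglobal}
For every $d\ge1$, the following holds.
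\begin{enumerate}
\item[a)] If $s<1$, then $\lambda_n(D,\cF)\sim\rho_n(\beta^*)$. For each $\varepsilon>0$, the interval
\[
\big[\widehat D_n-\varepsilon r_n,\ \widehat D_n+\rho_n(\beta^*)+\varepsilon r_n\big]
\]
covers $D$ with probability tending to $1$, uniformly over $\cF$.
\item[b)] If $s\ge1$, then $\lambda_n(D,\cF)\asymp\psi_n$, and $\widehat D_n-D=O_\PP(\psi_n)$ uniformly over $\cF$.
\end{enumerate}
\end{theorem}

In part a), the optimal length does not depend on $\alpha$ to first order, and the least favorable distributions lie within $O(r_n)$ of $H_0$. The next result shows how the constant changes in wider neighborhoods of $H_0$. The lower bound on $\beta$ makes the ordinary sampling error, which has order $D/\sqrt n$, negligible.

\begin{theorem}\label{thmbeta}
Let $s<1$ and $\max\{0,2\beta^*-1/2\}<\beta<\beta^*$. Then
\[
\lambda_n\big(D^2,\{P\in\cF:D(P)\le n^{-\beta}\}\big)\sim\rho_n(\beta)^2,
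\]
and intervals based on $\widehat D_n^2$ attain this length.
\end{theorem}

The mean-centered measure behaves differently.

\begin{theorem}\label{thmmean}
For all $s>0$ and $d\ge1$,
\[
\lambda_n(\sqrt\Delta,\cF)\asymp\psi_n+n^{-s/2},
\]
and $\widehat\Delta_n^{1/2}$ attains this rate.
\end{theorem}

The second term dominates if, and only if, $d+4s<4$. In that case $D$ is easier to estimate than $\sqrt\Delta$ by a power of $n$. If $1-d/4\le s<1$, the order is reversed. Since $\Delta\ge D^2$, a distance of order $\psi_n$ can then be detected, but by Theorem \ref{thmglobal} it cannot be measured to that accuracy.

\section{Behavior at a fixed alternative}\label{secfixed}

Call $P\in\cF$ {\em regular} if the inequalities (\ref{class}) are strict, $\varphi$ has compact support, $f>0$, and $\sqrt f$ has a square integrable gradient. Regular distributions are dense in $\cF$ for the norm $\|\varphi\|+[\varphi]_s$, and the symmetric ones are dense in $\cF_0$. To see this, first mix $f$ with a small multiple of the standard normal density. Then convolve with a narrow radial density that is the square of a real Schwartz function with compactly supported Fourier transform, and standardize again.

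If $s<1$, then uniqueness of the best center can be destroyed by an arbitrarily small perturbation. To prove this we use Morrey's inequality: for a cube $K$ of side $\ell$, a smooth function $p$ and $q>d$,
\begin{equation}\label{morrey}
\sup_K|p|^q\le C\ell^{-d}\int_K\big(|p|^q+\ell^q|\nabla p|^q\big).
\end{equation}

\begin{proposition}\label{propflat}
Let $s<1$, and let $P_0$ be regular with a best center $\mu_0$. For each small $\delta>0$ there is a standardized $P_\delta\in\cF$ for which every $\mu$ with $|\mu-\mu_0|\le\delta$ is a best center. As $\delta\to0$,
\[
\sup|f_\delta/f_0-1|\to0,\qquad\|\varphi_\delta-\varphi_0\|=O(\delta),\qquad[\varphi_\delta-\varphi_0]_s=O(\delta^{1-s}).
\]
\end{proposition}

{\sc Proof.} The function $\Gamma=f_0*f_0$ is positive and analytic, vanishes at infinity, and is maximal at $z_0=2\mu_0$. Choose $\tau>0$ so small that the functions $\varphi_0(\cdot+2\pi k/\tau)$, $k\in\Z^d$, have disjoint supports. By avoiding countably many values of $\tau$, we can also ensure $\Gamma(z_0+\tau k)<\Gamma(z_0)$ for all $k\ne0$. Then $\Gamma(z+\tau k)\le\Gamma(z)$ for all $k$ and all $z$ near $z_0$.

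Let $\chi$ be smooth with $0\le\chi\le1$, $\chi(x)=1$ for $|x|\le2$ and $\chi(x)=0$ for $|x|\ge3$. Let $h$ be the $\tau\Z^d$-periodic function that equals
\[
1+\chi\Big(\frac{z-z_0}\delta\Big)\Big(\frac{\Gamma(z_0)}{\Gamma(z)}-1\Big)
\]
on the period cube centered at $z_0$. For small $\delta$ we have $\Gamma h\le\Gamma(z_0)$ everywhere, with equality if $|z-z_0|\le2\delta$. Since $\nabla\Gamma(z_0)=0$, the Fourier coefficients of $h$ satisfy
\[
h_0\to1,\qquad |h_k|\le C_q\,\delta^{2+d}(1+\delta|k|)^{-q}\quad\text{for }k\ne0\text{ and every }q.
\]
For $k\ne0$, choose square roots $p_k$ of $h_k/h_0$ with $p_{-k}=\overline{p_k}$, and put
\[
p(x)=\sum_{k\ne0}p_ke^{2\pi\ii k^\top x/\tau},\qquad f_\delta=f_0(1+p).
\]
Then $\sum_k|k|^{2a}|p_k|^2=O(\delta^{2-2a})$ for each $a\ge0$. Take the signs of the roots independently at random, one for each pair $\pm k$. Khintchine's inequality bounds the $q$-th moments of $p(x)$ and $\delta\nabla p(x)$ by $C\delta^q$. By (\ref{morrey}) with $\ell=\delta$ and $q=2d$, some choice of signs gives $\sup|p|=O(\delta^{1/2})$.

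The summands of $\varphi_\delta=\varphi_0+\sum_kp_k\varphi_0(\cdot+2\pi k/\tau)$ have disjoint supports. This gives the two norm bounds. It also gives $\varphi_\delta=\varphi_0$ near $0$, so $f_\delta$ is a density with the same moments up to order four as $f_0$. Hence $P_\delta\in\cF$ for small $\delta$. Squaring $\varphi_\delta$ yields $f_\delta*f_\delta=\Gamma h/h_0$, and the assertion follows from (\ref{profile}). \qed

\vspace*{3mm}
For $P_0\in\cF$ and $\delta>0$, let $\cF(P_0,\delta)=\{P\in\cF:\|\varphi-\varphi_0\|\le\delta\}$. Because of Proposition \ref{propflat}, the following constant does not depend on whether $P_0$ itself has one best center or many.

\begin{theorem}\label{thmfixed}
Let $P_0\in\cF$ be asymmetric with $[\varphi_0]_s<L$.
\begin{enumerate}
\item[a)] If $s<\min(1,d/4)$, then
\[
\liminf_{n\to\infty}\frac{\lambda_n(D^2,\cF(P_0,\delta))}{\rho_n(P_0,0)^2}\ge1\ \text{ for each }\delta>0,\qquad
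\lim_{\delta\to0}\limsup_{n\to\infty}\frac{\lambda_n(D^2,\cF(P_0,\delta))}{\rho_n(P_0,0)^2}=1 .
\]
The first assertion also holds if $s=d/4<1$.
\item[b)] If $s>d/4$, then $\lambda_n(D^2,\cF(P_0,\delta))\asymp n^{-1/2}$ for each $\delta>0$.
\item[c)] For all $s>0$ and each $\delta>0$, we have $\lambda_n(\Delta,\cF(P_0,\delta))\asymp n^{-1/2}+\psi_n^2+n^{-s}$.
\end{enumerate}
The upper bounds are attained by intervals based on $\widehat D_n^2$ and $\widehat\Delta_n$.
\end{theorem}

Thus honest intervals of length $O(n^{-1/2})$ for $\Delta$ exist if, and only if, $s\ge\max(1/2,d/4)$. For $D^2$ and $d\le3$, they exist if, and only if, $s>d/4$.

We do not determine the local length for $D^2$ when $s=d/4$ or $1\le s<d/4$. Also, the maximum in (\ref{minmax}) is expensive to compute. It is needed only for the constants: by Lemma \ref{lemexp}, the single weight $w_T$ with $T=r_n^{-1/s}$ gives the same rates.

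\section{Example}\label{secexam}

Let $d=1$, and let $P$ be uniform on $[0,1]\cup[4,11/2]$. This distribution belongs to $\cF$ if $s<1/2$ and $L,B$ are large. On the original scale, its squared density has integral $0.4$. The density of $X_1+X_2$ takes its maximum $0.32$ on the whole interval $[5,11/2]$, so each point of $[5/2,11/4]$ is a best center. The mean is $3.05$, and the density of $X_1+X_2$ at $6.1$ is $0.128$. If $\varsigma$ denotes the standard deviation, (\ref{profile}) gives $D^2=0.08\pi\varsigma$ and $\Delta=0.272\pi\varsigma$. Hence $\Delta$ overstates the squared distance from symmetry by the factor $3.4$.

Table 1 summarizes the orders of the shortest intervals for $d=1$.

\begin{center}
\begin{tabular}{c|cc|cc}
&\multicolumn{2}{c|}{over $\cF$}&\multicolumn{2}{c}{at a fixed alternative}\\
&$D$&$\sqrt\Delta$&$D^2$&$\Delta$\\ \hline\hline
$0<s<1/4$&$r_n$&$n^{-s/2}$&$r_n^2$&$n^{-s}$\\
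$1/4<s<1/2$&$r_n$&$n^{-s/2}$&$n^{-1/2}$&$n^{-s}$\\
$1/2\le s<3/4$&$r_n$&$n^{-s/2}$&$n^{-1/2}$&$n^{-1/2}$\\
$3/4\le s<1$&$r_n$&$\psi_n$&$n^{-1/2}$&$n^{-1/2}$\\
$s\ge1$&$\psi_n$&$\psi_n$&$n^{-1/2}$&$n^{-1/2}$
\end{tabular}

\vspace*{3mm}
{\bf Table 1:} Orders of the shortest honest intervals in the univariate case.
\end{center}

\section{Proofs}\label{secproofs}

We first prove the upper bounds, for which we may assume $\BE X=0$ and $\Sigma=\mathrm I_d$. The symbols $O_\PP$ and $o_\PP$ are then uniform over $\cF$, and $c,C$ denote positive constants that may change from line to line. Note that $\|\varphi\|^2\le(2\pi)^dB$. We shall use three elementary facts.

First, each sequence in $\cF$ has a subsequence with $\|\varphi_n-\varphi_0\|\to0$ for some $P_0\in\cF$. This follows from tightness and (\ref{class}). Both $D$ and $Q$ are continuous under this convergence.

Second, $|\varphi(t)|\ge1/2$ for $|t|\le1$, and $|\varphi(t)\sin(t^\top(\mu-\mu'))|\le|I_\mu(t)|+|I_{\mu'}(t)|$. Taking $L^2$-norms over the unit ball, we obtain for a best center $\mu^*$
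\begin{equation}\label{local}
|\mu-\mu^*|\le CN(\mu),\qquad|\mu|\le R+1 .
\end{equation}

Third,
\begin{equation}\label{quad}
x^2-ax\ge x_0^2-ax_0-a^2\qquad\text{if }x\ge x_0\ge0,\ a\ge0 .
\end{equation}

In the next two lemmas, $s>0$ is arbitrary, and $\oT$ is any sequence of the form $T_nn^{o(1)}$. Put $\vartheta_n=\oT^{d/2}/n$, so that $\vartheta_n=\psi_n^2n^{o(1)}$. Let $V$ be bounded by a constant, vanish for $|t|>3\oT$, and satisfy $V(-t)=\overline{V(t)}$. Put $K_V(x)=\int V(t)e^{\ii t^\top x}\dd t$. Let $Z^\pm(V)$ be the $U$-statistic whose kernel is $K_V(x\pm x')$, centered in each argument. For $Z^-$, we assume that $V$ is real.

\begin{lemma}\label{lemtail}
Put $Q_+=Q$ and $Q_-=\|\varphi\|^2$. For $\varepsilon\in(0,1)$, all large $n$ and all $u\ge1$,
\[
\PP\Big(|Z^\pm(V)|>2(1+\varepsilon)\|V\|\frac{\sqrt{Q_\pm u}}n+u^2n^{-c}\vartheta_n\Big)\le6e^{-u}.
\]
\end{lemma}

{\sc Proof.} Let $h$ be the centered kernel. Centering is an orthogonal projection, and the density of $X_1\pm X_2$ is at most $(2\pi)^{-d}Q_\pm$. Plancherel's theorem and $f\le B$ therefore give
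\[
\sigma^2:=\BE h(X_1,X_2)^2\le Q_\pm\|V\|^2,\qquad\sup_x\BE h(x,X)^2\le C\oT^d,\qquad\sup|h|\le C\oT^d .
\]
They also show that the integral operator $H$ on $L^2(P)$ with kernel $h$ has norm at most $C$. Put
\[
d_j=\sum_{k<j}h(X_k,X_j),\qquad e_j=\Big\|\sum_{k<j}h(X_k,\cdot)\Big\|_{L^2(P)},\qquad v=u+\log n .
\]
The $d_j$ are martingale differences with conditional variances $e_j^2$. Bernstein's inequality, given $X_j$, shows that
\[
d_j\le b:=C\big((n\oT^dv)^{1/2}+\oT^dv\big)
\]
outside an event of probability $e^{-v}$.

Next, $e_j$ is the supremum of $\sum_{k<j}(Hg)(X_k)$ over the unit ball of $L^2(P)$. The functions $Hg$ are centered, with variance at most $C$ and modulus at most $b'=C\oT^{d/2}$. Bousquet's inequality \cite{bousquet} states that such a supremum exceeds $\BE e_j+(2v(Cn+2b'\BE e_j))^{1/2}+b'v/3$ with probability at most $e^{-v}$. Moreover, $\BE e_j\le\sigma\sqrt{j-1}$. Hence, outside an event of probability $2e^{-u}$, we have $\max_jd_j\le b$ and
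\[
\Big(\sum_je_j^2\Big)^{1/2}\le E:=\Big(1+\frac\varepsilon2\Big)\sigma\sqrt{\frac{n(n-1)}2}+C_\varepsilon\big(n\sqrt v+\sqrt n\,\oT^{d/2}v\big).
\]
Freedman's inequality \cite{freedman}, applied to the supermartingale differences $\min(d_j,b)$, gives
\[
\PP\Big(\sum_j\min(d_j,b)>E\sqrt{2u}+bu,\ \sum_je_j^2\le E^2\Big)\le e^{-u}.
\]
Since $Z^\pm(V)=2\sum_jd_j/(n(n-1))$, it follows that
\[
Z^\pm(V)\le2(1+\varepsilon)\frac{\sigma\sqrt u}n+C_\varepsilon v^2\vartheta_n\big(\oT^{-d/2}+n^{-1/2}+\vartheta_n\big)
\]
outside an event of probability $3e^{-u}$. The last bracket is $O(n^{-c})$. The same argument applies to $-h$. \qed

\vspace*{3mm}
For an even weight $W$, write $W^\mu(t)=W(t)e^{-2\ii t^\top\mu}$, and put
\[
Z(W,\mu)=\tfrac12\big(Z^-(W)-Z^+(W^\mu)\big),\qquad Z_T(\mu)=Z(w_T,\mu).
\]
Below, $T$ ranges over $\{k\oT/m:1\le k\le m\}$, and $\mu$ over a fixed bounded set.

\begin{lemma}\label{lemexp}
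\begin{enumerate}
\item[a)] Let $A=S_n^{1/2}$ and $\mu=\oX+A\nu$. Uniformly in $W_{T,y}\in\mathcal W$ and $|\nu|\le R$,
\[
U_n(W_{T,y},\nu)=\int W_{T,Ay}I_\mu^2+Z_T(\mu)+O_\PP(n^{-1/2})\min\{1,N(\mu)\log n\}+o_\PP(\vartheta_n).
\]
Moreover, $\max_T\sup_\mu|Z_T(\mu)|=O_\PP(\vartheta_n\log n)$.
\item[b)] Let $T$ and a set $E$ be nonrandom, and suppose that $M$ balls of radius $1/(m^2\oT)$ cover $E$. Then, for each $\varepsilon>0$,
\[
\sup_{\mu\in E}|Z_T(\mu)|\le(1+\varepsilon)\|w_T\|\frac{\sqrt{Q\log M}}n+O_\PP(\vartheta_n).
\]
\item[c)] For nonrandom $\mu^\circ$,
\[
\max_T|Z_T(\mu^\circ)|=O_\PP\big(\vartheta_n\sqrt{\log m}\big),\qquad\sup_\mu\frac{|Z_{\oT}(\mu)|}{1+\oT|\mu-\mu^\circ|}=O_\PP(\vartheta_n).
\]
\end{enumerate}
\end{lemma}

{\sc Proof.} a) By the moment bound, $\oX$ and $A-\mathrm I_d$ are $O_\PP(n^{-1/2})$. Put $W(t)=W_{T,y}(At)$, and note that $\sup|W-W_{T,Ay}|=O_\PP(n^{-1/2})$. A change of variables and Hoeffding's decomposition give
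\begin{equation}\label{hoeff}
U_n(W_{T,y},\nu)=\det A\,\Big(\int WI_\mu^2+2\mathcal L(W,\mu)+Z(W,\mu)\Big),
\end{equation}
where
\[
\mathcal L(W,\mu)=\frac1n\sum_{j=1}^n\int W(t)I_\mu(t)\big\{\sin(t^\top(X_j-\mu))-I_\mu(t)\big\}\dd t .
\]
For nonrandom $W$ and $\mu$, each summand has variance at most $C\|WI_\mu\|^2$ and modulus at most $2\int|W\varphi|$. By Bernstein's inequality, outside an event of probability $2e^{-u}$,
\begin{equation}\label{bern}
|\mathcal L(W,\mu)|\le C\|WI_\mu\|\sqrt{\frac un}+\frac{Cu}n\int|W\varphi| .
\end{equation}
Splitting at $|t|=\oT^{1/2}$ shows that $\int|W\varphi|\le C(\oT^{d/4}+\oT^{(d-s)/2})\le n^{1-c}\vartheta_n$.

Now regard $T$, $y$, $A$ (near $\mathrm I_d$) and $\mu$ as free parameters. There are $O(m)$ of them, and their ranges are polynomial in $n$. All quantities above are Lipschitz in these parameters, with constants that are polynomial in $n$. A net with $\exp(O(m^2))$ points thus approximates them to within $n^{-2}$. Apply (\ref{bern}) and Lemma \ref{lemtail} with $u=Cm^2$ to all points, and all pairs of points, of this net. With probability tending to $1$, we get simultaneously for all parameter values
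\begin{eqnarray}
|\mathcal L(W,\mu)|&\le&Cmn^{-1/2}\|WI_\mu\|+n^{-c}\vartheta_n,\label{crudelin}\\
|Z(W,\mu)-Z(\widetilde W,\tilde\mu)|&\le&Cmn^{-1}\|W^\mu-\widetilde W^{\tilde\mu}\|+n^{-c}\vartheta_n.\label{crude}
\end{eqnarray}
Here $W$ and $\widetilde W$ may also be $w_T$ or $0$. Taking $\widetilde W=0$ gives the second assertion of a).

In the expansion of $|a_y|^8$, at most $24m^4$ of the $m^8$ exponentials have frequency $0$. Since $y$ is $\eta$-free, the other frequencies have norm at least $m/\oT$. Therefore
\[
\|W_{T,y}-w_T\|^2\le Cm\int|a_y(t)|^8e^{-|t|^2/\oT^2}\dd t\le Cm\oT^d\big(24m^{-4}+e^{-m^2/4}\big)\le C\oT^dm^{-3}.
\]
Hence (\ref{crude}) gives $Z(W,\mu)=Z_T(\mu)+o_\PP(\vartheta_n)$.

In view of (\ref{hoeff}) and (\ref{crudelin}), it remains to show that $\mathcal L(W,\mu)=O_\PP(n^{-1/2})+o_\PP(\vartheta_n)$ uniformly. Let $2^{j_n}\asymp m^{1/s}$. The bound (\ref{crudelin}) also holds for the restriction of $W$ to $\{|t|>2^{j_n}\}$, and on this set $I_\mu$ has norm $O(1/m)$. On the complement, all our weights equal $1$ for large $n$. Split the complement into the unit ball and the shells $2^{j-1}<|t|\le2^j$, with contributions $\mathcal L_j(\mu)$, $0\le j\le j_n$. As in (\ref{bern}), $\mathcal L_j(\mu)$ and $2^{-j}\nabla\mathcal L_j(\mu)$ have $L^q(\PP)$-norm at most $C_q2^{-js}n^{-1/2}$. By (\ref{morrey}) on cubes of side $2^{-j}$,
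\[
\BE\sup_\mu|\mathcal L_j(\mu)|\le C_q2^{j(d/q-s)}n^{-1/2}.
\]
This is summable over $j$ if $q>\max(d,d/s)$.

b) We may assume that $M$ is at most polynomial in $n$. Apply Lemma \ref{lemtail} to $Z^+$ at the centers of the balls with $u=\log M+x$, and to $Z^-$ with $u=x$, where $x$ is a large constant. By (\ref{crude}), the oscillation of $Z_T$ on the balls is uniformly $o_\PP(\vartheta_n)$.

c) The first bound is a union bound over $m$ values of $T$. By Lemma \ref{lemtail}, $Z_{\oT}(\mu)$ and $\oT^{-1}\nabla Z_{\oT}(\mu)$ have $L^q(\PP)$-norm $O(\vartheta_n)$. Apply (\ref{morrey}) with $q=2d$ on the cubes $\mu^\circ+(k+[0,1]^d)/\oT$, $k\in\Z^d$, and sum with the weights $(1+|k|)^{-q}$. \qed

\vspace*{3mm}
The next result contains all upper bounds with exact constants.

\begin{proposition}\label{propupper}
Let $s<1$ and $0\le\beta\le\beta^*$. Suppose that $P_n,P_0\in\cF$, $\|\varphi_n-\varphi_0\|\to0$ and $D_n:=D(P_n)\le n^{-\beta+o(1)}$. Then, under $P_n$,
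\[
-e_n\le D_n^2-\widehat D_n^2\le\rho_n(P_0,\beta)^2+e_n,\qquad e_n=o_\PP(r_n^2)+O_\PP\big(D_nn^{-1/2}\log n\big).
\]
\end{proposition}

{\sc Proof.} We drop the index $n$ from $\varphi_n$. For $\oT$ as in (\ref{minmax}),
\begin{equation}\label{small}
\vartheta_n=r_n^2(\log n)^{-1/4},\qquad\int(1-w_{\oT})|\varphi|^2\le L^2\oT^{-2s}=o(r_n^2).
\end{equation}
Let $\mu^*$ be a best center. With probability tending to $1$, the set $\{\oX+A\nu:|\nu|\le R\}$ contains $\mu^*$ and lies in the ball of radius $R+1$. Since all weights are at most $1$, the left inequality follows from Lemma \ref{lemexp} a) and c) at $\mu^*$.

For the right inequality, fix $\varepsilon>0$. The grid of values of $T$ has mesh $o(r_n^{-1/s})$. We can therefore choose a grid point $T\asymp r_n^{-1/s}$ at which the expression in braces in (\ref{defrho}), evaluated for $P_0$, is at most $\rho_n(P_0,\beta)^2+\varepsilon r_n^2$. We have $1-w_T\le|t/T|^{2s}$, and $w_T=1$ on a ball whose radius tends to infinity. Since $\varphi\to\varphi_0$ in $L^2$, it follows that
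\begin{equation}\label{halfbias}
b_n:=\frac{1+m^{-1/8}}2\int(1-w_T)|\varphi|^2\le\frac{L^2-[\varphi_0]_s^2+o(1)}{2T^{2s}} .
\end{equation}

Call a point $\mu$ with $|\mu|\le R+1$ {\em exceptional} if
\[
b_y(\mu):=\int(w_{\oT}-w_T)(1-F_y)I_\mu^2>b_n
\]
for every $2\eta$-free $m$-tuple $y$ with $|y_j|\le2R+2$. The set $E$ of exceptional points is nonrandom. We claim that it is small.

Suppose that $\mu_1,\ldots,\mu_m\in E$ and that $y=(2\mu_1,\ldots,2\mu_m)$ is $2\eta$-free. We have
\[
\frac1m\sum_{j=1}^mI_{\mu_j}^2=\frac12\Big(|\varphi|^2-\operatorname{Re}\big(\varphi^2\,\overline{a_y}\big)\Big)\le\frac{1+|a_y|}2|\varphi|^2 ,
\]
and $1-F_y$ vanishes where $|a_y|\ge m^{-1/8}$. Hence the average of the numbers $b_y(\mu_j)$ is at most $b_n$, a contradiction.

Consequently, a maximal $2\eta$-free tuple $(y_1,\ldots,y_k)$ of points of $2E$ has $k<m$. By maximality, each $\mu\in E$ satisfies $|2c_0\mu+\sum_jc_jy_j|<2\eta$ for some integers with $1\le c_0\le8$ and $\sum_{j\ge1}|c_j|\le7$. Thus $8(2m+1)^7$ balls of radius $\eta$ cover $E$. Lemma \ref{lemexp} b) applies with $\log M=O(\log m)$ and gives
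\begin{equation}\label{exc}
\sup_{\mu\in E}|Z_{\oT}(\mu)|=o_\PP(r_n^2).
\end{equation}

We now bound $G(\mu):=\max_{W\in\mathcal W}U_n(W,\nu)$ from below, where $\mu=\oX+A\nu$. Let $a_n=O_\PP(n^{-1/2}\log n)$ be the coefficient of $N(\mu)$ in the remainder of Lemma \ref{lemexp} a). There are three cases.

If $|\mu-\mu^*|>n^{-\beta+\varepsilon}$, then $N(\mu)\ge cn^{-\beta+\varepsilon}$ by (\ref{local}). Since $D_n$, $r_n$ and $n^{-1/2}\log n$ are at most $n^{-\beta+o(1)}$, the weight $w_{\oT}$ gives $G(\mu)\ge N(\mu)^2/2\ge D_n^2$ for all such $\mu$, with probability tending to $1$.

If $\mu\in E$, the same weight, (\ref{small}) and (\ref{exc}) give $G(\mu)\ge N(\mu)^2-a_nN(\mu)-o_\PP(r_n^2)$.

For each remaining $\mu$, there is a $2\eta$-free tuple $y$ with $b_y(\mu)\le b_n$. When $A$ is close to $\mathrm I_d$, the tuple $A^{-1}y$ is $\eta$-free, so $W_{T,A^{-1}y}\in\mathcal W$. Since $1-W_{T,y}=(1-w_{\oT})+(w_{\oT}-w_T)(1-F_y)$, we obtain
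\[
G(\mu)\ge N(\mu)^2-a_nN(\mu)-b_n-|Z_T(\mu)|-o_\PP(r_n^2).
\]
These points satisfy $|\mu-\mu^*|\le n^{-\beta+\varepsilon}$. Hence Lemma \ref{lemexp} b) applies to them with $\log M\le(\kappa_\beta+d\varepsilon+o(1))\log n$. Moreover, $\|w_T\|\sim\|w\|T^{d/2}$ and $Q(P_n)\to Q(P_0)$. By (\ref{halfbias}) and the choice of $T$,
\[
b_n+|Z_T(\mu)|\le\rho_n(P_0,\beta)^2+C\varepsilon r_n^2+o_\PP(r_n^2).
\]
Since $N(\mu)\ge D_n$ and $\varepsilon$ is arbitrary, (\ref{quad}) completes the proof. \qed

\vspace*{3mm}
For the lower bounds we use the following standard observation. Suppose that, with probability tending to $1$, $\theta(P)\le x_n$ under one prior and $\theta(P)\ge x_n+g_n$ under another. Suppose also that the total variation distance between the two mixture laws of the sample has upper limit less than $1-2\alpha$. If both priors asymptotically concentrate on $\mathcal G$, then
\begin{equation}\label{twoprior}
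\lambda_n(\theta,\mathcal G)\ge g_n\quad\text{for large }n.
\end{equation}
Indeed, for a shorter interval the event $\{\widehat\theta\le x_n\}$ would have probability at least $1-\alpha-o(1)$ under the first mixture and at most $\alpha+o(1)$ under the second.

\begin{proposition}\label{proplower}
Let $s<1$, $0\le\beta\le\beta^*$ and $\varepsilon\in(0,1)$, and let $P_0$ be regular. There are numbers
\[
D_n\le D(P_0)+O(n^{-\beta}/\log n),\qquad e_n=o(r_n^2)+O(D_nn^{-1/2}),
\]
and priors $\Pi_0,\Pi_1$ whose mixture laws for $(X_1,\ldots,X_n)$ have total variation distance $o(1)$, such that the following holds with probability tending to $1$. Under both priors, $P\in\cF$, $\|\varphi-\varphi_0\|=o(1)$ and $D(P)\le2D_n+O(r_n)$. Furthermore,
\[
D(P)^2\le D_n^2+e_n\ \text{ under }\Pi_0,\qquad D(P)^2\ge D_n^2+(1-\varepsilon)^3\rho_n(P_0,\beta)^2-e_n\ \text{ under }\Pi_1 .
\]
\end{proposition}

{\sc Proof.} {\em Step 1: the priors.} Let $\mu_0$ be a best center of $P_0$, and put $\delta_n=n^{-\beta}/\log n$. Let $f_n$ be the density of Proposition \ref{propflat} for $\delta=\delta_n$, with corresponding $N_n$ and $D_n$. Then $D_n\le D(P_0)+O(\delta_n)$, and $N_n(\mu)=D_n$ for $|\mu-\mu_0|\le\delta_n$.

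Choose a smooth, compactly supported $\chi$ with $0\le\chi\le1$ that is symmetric about $\mu_0$, such that
\[
g(x)=\chi(x)\sqrt{f_0(x)f_0(2\mu_0-x)}\quad\text{satisfies}\quad G:=(2\pi)^d\|g\|^2\ge(1-\varepsilon)Q(P_0).
\]
Choose a smooth even $b$ with support in $(-1/2,1/2)^d$, $0\le b\le1$ and $\|b\|^2\ge1-\varepsilon$. Put $L_0^2=L^2-[\varphi_0]_s^2$ and $\kappa=\kappa_\beta$, and define $H$ and $T$ by
\begin{equation}\label{HT}
2HT^{2s}\int|t|^{2s}w(t)\dd t=(1-\varepsilon)L_0^2,\qquad nH\|w\|=(1-\varepsilon)T^{d/2}\sqrt{G\kappa\log n}.
\end{equation}
Then $H\asymp r_n^2$ and $T\asymp r_n^{-1/s}$. Since $w=|t|^{2s}w+w^2$, comparison with (\ref{defrho}) gives
\begin{equation}\label{gain}
H\int w=(1-\varepsilon)\Big(\frac{L_0^2}{2T^{2s}}+\|w\|T^{d/2}\frac{\sqrt{G\kappa\log n}}n\Big)\ge(1-\varepsilon)^{3/2}\rho_n(P_0,\beta)^2 .
\end{equation}

Let $J$ be a large fixed integer. We write $o_J$ for terms that tend to $0$ as first $n\to\infty$ and then $J\to\infty$. Put
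\[
\ell=2\pi J/T,\qquad\gamma^2=2H/(J^dG),\qquad \omega_i=w(i/J),\quad i\in\Z^d .
\]
Divide $\R^d$ into the cells $\mu_0+\ell(k+[0,1)^d)$, $k\in\Z^d$, with midpoints $x_k$. Only $O(\ell^{-d})$ cells meet the support of $g$. To the cell $k$ attach a sign vector $\sigma_k=(\sigma_{k,i})_{|i|<J}$. With $\operatorname{cas}=\cos+\sin$, put
\[
\xi=\gamma\sum_kg_kp_k,\qquad g_k(x)=g(x)\,b\Big(\frac{x-x_k}\ell\Big),\qquad p_k(x)=\sum_i\sigma_{k,i}\sqrt{\omega_i}\operatorname{cas}\frac{2\pi i^\top(x-x_k)}\ell .
\]
The functions $\operatorname{cas}(2\pi i^\top x)$ are orthonormal on the unit cube. Since $\sup|\xi|=O(\gamma)$, the function $f_n+\xi$ is positive for large $n$. Let $P$ have a density proportional to it.

Under $\Pi_1$, all signs are independent and uniform. Under $\Pi_0$, we first draw $j$ uniformly from the $M=n^{\kappa+o(1)}$ points of $\Z^d$ with $|\ell j|\le\delta_n$. Reflection about $\mu_j=\mu_0+\ell j$ exchanges the cell $k$ with the different cell $k'=2j-k-(1,\ldots,1)^\top$. Independently for each such pair, we draw $\sigma_k$ uniformly and put $\sigma_{k'}=\check\sigma_k$, where $\check\sigma_i=\sigma_{-i}$. Thus, under $\Pi_0$, $\xi$ is $g$ times a function that is symmetric about $\mu_j$.

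\vspace*{2mm}
{\em Step 2: $P$ belongs to $\cF$.} Let $\widehat\xi(t)=\int e^{\ii t^\top x}\xi(x)\dd x$, and write
\[
\xi(x+z)-\xi(x)=\gamma\sum_kg_k(x)\big(p_k(x+z)-p_k(x)\big)+\gamma\sum_k\big(g_k(x+z)-g_k(x)\big)p_k(x+z).
\]
For all signs, the $i$-th complex Fourier coefficient of $p_k$ has squared modulus $\omega_i$. The squared $L^2$-norms of the two terms are therefore at most
\[
\gamma^2(\|g\|^2+o(1))\sum_i\omega_i|e^{2\pi\ii i^\top z/\ell}-1|^2\qquad\text{and}\qquad C\gamma^2\min\{1,|z|^2/\ell^2\}\sum_i\omega_i,
\]
where $C$ does not depend on $J$. For $s<1$, the integral $\int|e^{\ii t^\top z}-1|^2|z|^{-d-2s}\dd z$ is a constant multiple of $|t|^{2s}$. Minkowski's inequality and (\ref{HT}) thus yield
\[
[\widehat\xi\,]_s\le\gamma\Big((G+o(1))\sum_i\omega_i|2\pi i/\ell|^{2s}\Big)^{1/2}+C\gamma J^{d/2}\ell^{-s}=(1+o_J)\sqrt{1-\varepsilon}\,L_0 .
\]
Since $\varphi_0$ has compact support, $\|\widehat\xi\|\to0$ and $[\varphi_n-\varphi_0]_s\to0$, we get
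\[
[\varphi_n+\widehat\xi\,]_s^2\le[\varphi_0]_s^2+(1+o_J)(1-\varepsilon)L_0^2 .
\]
For large $J$, this stays bounded away from $L^2$.

Under either prior, given $j$ in the case of $\Pi_0$, $\xi$ is a sum of independent centered pieces, each supported by one or two cells. Its moments of order at most four are therefore $O_\PP(\gamma\ell^{d/2})$, and
\begin{equation}\label{gl}
\gamma\ell^{d/2}=n^{-(2s+d)/(4s+d)+o(1)}\le n^{-1/2-c}.
\end{equation}
So the normalizing constant and the standardizing map differ from $1$ and from the identity by $o_\PP(n^{-1/2})$. As $P_0$ is regular, $P\in\cF$ and $\|\varphi-\varphi_0\|=o(1)$ with probability tending to $1$.

\vspace*{2mm}
{\em Step 3: the value of $D$.} Let $O_\mu h=(h-h(2\mu-\cdot))/2$, and put $\widetilde N(\mu)^2=(2\pi)^d\|O_\mu(f_n+\xi)\|^2$. By Step 2, $D(P)^2=(1+o_\PP(n^{-1/2}))\min_\mu\widetilde N(\mu)^2$, and the minimum may be taken over $|\mu|\le R$. In particular, $D(P)\le2D_n+O(r_n)$. We have
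\[
\widetilde N(\mu)^2=N_n(\mu)^2+2(2\pi)^d\langle O_\mu f_n,\xi\rangle+(2\pi)^d\|O_\mu\xi\|^2 .
\]
By Hoeffding's inequality, the middle term is sub-Gaussian with scale $C\gamma\ell^{d/2}N_n(\mu)$. Take a union bound over a net of polynomial size in $\mu$, and use (\ref{gl}). With probability tending to $1$, the middle term has modulus at most $n^{-1/2}N_n(\mu)+n^{-1}$ for all $|\mu|\le R$.

Under $\Pi_0$, we have $N_n(\mu_j)=D_n$ and $\|O_{\mu_j}\xi\|\le C\gamma\delta_n=o(r_n)$. This gives the upper bound for $D(P)^2$.

Under $\Pi_1$, only $O(1)$ cells meet their own mirror image, and $\sum_i\omega_i\operatorname{cas}^2(2\pi i^\top x)=\sum_i\omega_i$. Hence, uniformly in $\mu$,
\[
(2\pi)^d\,\BE\|O_\mu\xi\|^2=\tfrac12\gamma^2G\|b\|^2\sum_i\omega_i+o(\gamma^2).
\]
Changing the signs of one cell changes $\|O_\mu\xi\|^2$ by $O(\gamma^2\ell^d)$. The bounded differences inequality on the same net now gives, uniformly in $|\mu|\le R$,
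\begin{equation}\label{shift}
\widetilde N(\mu)^2=N_n(\mu)^2+\tfrac12\gamma^2G\|b\|^2\sum_i\omega_i+O(n^{-1/2})N_n(\mu)+o(\gamma^2)
\end{equation}
with probability tending to $1$. The second term equals $(1+o_J)\|b\|^2H\int w$. For large $J$, the lower bound for $D(P)^2$ follows from (\ref{gain}) and (\ref{quad}).

\vspace*{2mm}
{\em Step 4: the likelihood ratios.} Put $n'=n+n^{2/3}$. A Poisson process with intensity $n'(f_n+\xi)$ has at least $n$ points with probability tending to $1$, and $n$ randomly chosen points of it form a sample from $P$. It thus suffices to compare the two mixtures of Poisson processes.

Let $\xi_{k,\sigma}$ be the part of $\xi$ in the cell $k$ when $\sigma_k=\sigma$. Let $\Lambda_k(\sigma)$ be the corresponding likelihood ratio of the points in that cell, relative to the intensity $n'f_n$. Writing $\ave$ for the average over sign vectors, put
\[
\overline\Lambda_k=\ave_\sigma\Lambda_k(\sigma),\qquad \pi_k(\sigma)=\frac{\Lambda_k(\sigma)}{\overline\Lambda_k}-1,\qquad\varrho_{kk'}=\ave_\sigma\pi_k(\sigma)\pi_{k'}(\check\sigma).
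\]
From now on, $\BE$ refers to the mixture under $\Pi_1$. Under it the cells are independent, and $\BE\pi_k(\sigma)=0$. Relative to this mixture, the mixture under $\Pi_0$, given $j$, has the density
\[
L_j=\prod_{\{k,k'\}}(1+\varrho_{kk'}),
\]
where the product runs over the pairs exchanged by the reflection about $\mu_j$.

The composition of two different reflections is a nonzero translation. So the pairings for $j\ne\tilde\jmath$ have no pair in common, and their union contains no cycle. Each nonconstant term in the expansion of $L_jL_{\tilde\jmath}$ therefore involves some cell exactly once, and it has mean $0$. Hence
\begin{equation}\label{orth}
\BE L_jL_{\tilde\jmath}=1,\qquad j\ne\tilde\jmath .
\end{equation}

\vspace*{2mm}
{\em Step 5: the size of $L_j$.} Put $v=n\gamma^2\ell^d$. Then $v\to0$ and $v^2\ell^{-d}\asymp\log n$. Let
\[
c_k(\sigma,\sigma')=n'\int\xi_{k,\sigma}\xi_{k,\sigma'}/f_n=O(v),
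\]
and let $\BE^\circ$ refer to the intensity $n'f_n$. The exponential formula for Poisson processes gives
\[
\BE^\circ\Lambda_k(\sigma)\Lambda_k(\sigma')=e^{c_k(\sigma,\sigma')},\qquad\BE^\circ\Lambda_k(\sigma)^q=\exp\Big(\binom q2c_k(\sigma,\sigma)+O(v\gamma)\Big),\quad q=2,3,4 .
\]
It follows that $\BE^\circ(\Lambda_k(\sigma)-1)^4=O(v^2+v\gamma)=o(v)$, uniformly in $k$.

Let $\zeta=\max_\sigma|\Lambda_k(\sigma)-1|$, and let $\epsilon_n\to0$ slowly. Then $\BE^\circ(1+\zeta^2)\mathbf 1\{\zeta>\epsilon_n\}=o(v)$. Furthermore, $|\pi_k(\sigma)|$ is bounded by the number of sign vectors, and $\ave_\sigma c_k(\sigma,\sigma')=0$. Splitting according to whether $\zeta\le\epsilon_n$, we obtain
\[
\BE\pi_k(\sigma)\pi_k(\sigma')=c_k(\sigma,\sigma')+o(v),\qquad\BE|\pi_k(\sigma)|^3=o(v).
\]
By independence of the cells,
\[
\BE\varrho_{kk'}^2=\ave_{\sigma,\sigma'}c_k(\sigma,\sigma')c_{k'}(\check\sigma,\check\sigma')+o(v^2),\qquad\BE|\varrho_{kk'}|^3=o(v^2).
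\]

Let $q_k$ be the supremum of $g^2/f_n$ on the cell $k$. Let $(\Gamma_{ii'})$ be the matrix of multiplication by $g_k^2/f_n$ in the orthonormal cas-system of that cell. Since $2\omega_i\omega_{i'}\le\omega_i^2+\omega_{i'}^2$, Bessel's inequality gives
\[
\ave_{\sigma,\sigma'}c_k(\sigma,\sigma')^2=(n'\gamma^2\ell^d)^2\sum_{i,i'}\omega_i\omega_{i'}\Gamma_{ii'}^2\le(n'\gamma^2\ell^d)^2q_k^2\sum_i\omega_i^2 .
\]
We have $f_n/f_0\to1$ uniformly and $|\mu_j-\mu_0|\le\delta_n\to0$. The choice of $g$ thus implies $q_kq_{k'}\le g(x_k)^2+o(1)$. By the Cauchy--Schwarz inequality and (\ref{HT}),
\[
\frac12\sum_{\{k,k'\}}\BE\varrho_{kk'}^2\le\frac14n^2\gamma^4\ell^d\big(\|g\|^2+o(1)\big)\sum_i\omega_i^2=(1+o_J)\frac{n^2H^2\|w\|^2}{GT^d}=(1+o_J)(1-\varepsilon)^2\kappa\log n .
\]

For $x>-1$,
\[
(1+x)\log(1+x)\le x+\tfrac12x^2+\tfrac12|x|^3,\qquad(1+x)\log^2(1+x)\le x^2 .
\]
Under the law with density $L_j$, the pairs of cells are independent. Under this law, $\log L_j$ therefore has mean at most $(1+o_J)(1-\varepsilon)^2\kappa\log n$ and variance $O(\log n)$. For large $J$, Chebyshev's inequality shows that
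\[
L_j'=L_j\mathbf 1\{L_j\le M^{1-\varepsilon}\}\quad\text{satisfies}\quad\BE L_j'\to1\ \text{ uniformly in }j.
\]
By (\ref{orth}), $\BE(M^{-1}\sum_jL_j')^2\le1+M^{-\varepsilon}$. Thus $M^{-1}\sum_jL_j'\to1$ in mean square, and $\BE|M^{-1}\sum_jL_j-1|\to0$. This is the assertion on the total variation distance. \qed

\vspace*{3mm}
The remaining lower bounds come from three simpler constructions.

\begin{lemma}\label{lemsimple}
Let $s>0$, let $P_0$ be regular, and put $\mathcal G=\cF(P_0,\delta)$ for some $\delta>0$. For large $n$, the following holds.
\begin{enumerate}
\item[a)] If $P_0$ is symmetric, then $\lambda_n(D,\mathcal G)\ge c\psi_n$ and $\lambda_n(\sqrt\Delta,\mathcal G)\ge c(\psi_n+n^{-s/2})$.
\item[b)] If $P_0$ is asymmetric, then $\lambda_n(D^2,\mathcal G)\ge cn^{-1/2}$ and $\lambda_n(\Delta,\mathcal G)\ge c(n^{-1/2}+\psi_n^2+n^{-s})$.
\end{enumerate}
\end{lemma}

{\sc Proof.} In each construction we apply (\ref{twoprior}). Let $a>0$ be a small constant.

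{\em The terms $\psi_n$ and $\psi_n^2$.} We use Ingster's prior \cite{is}. This is $\Pi_1$ above with $f_n=f_0$, $J=1$, $\ell=1/T_n$ and $\gamma=a\psi_n$. Interpolation between integer orders gives $[\widehat\xi\,]_s\le C\gamma\ell^{-s}=Ca$, so $P\in\mathcal G$ with probability tending to $1$. Relative to the intensity $n'f_0$, the likelihood ratio of the mixture has second moment
\[
\prod_k\cosh\Big(n'\gamma^2\int g_k^2/f_0\Big)\le\exp(Cn^2\gamma^4\ell^d)=\exp(Ca^4).
\]
The proofs of (\ref{gl}) and (\ref{shift}) remain valid. Moreover, the mean of $P$ is $o_\PP(n^{-1/2})$, and the function $N$ of $P_0$ is Lipschitz. If $P_0$ is symmetric, it follows that $\Delta(P)\ge D(P)^2\ge c\psi_n^2$. If $P_0$ is asymmetric and $s<d/4$, it follows that $\Delta(P)\ge\Delta(P_0)+c\psi_n^2$. For $s\ge d/4$, we have $\psi_n^2\le n^{-1/2}$.

{\em The terms $n^{-s/2}$ and $n^{-s}$.} Put $\omega=\sqrt n/a$, $\gamma=a\omega^{-s}$, and
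\[
f^{(\theta)}(x)=f_0(x)\big(1+\gamma\cos(\omega x_1+\theta)\big),\qquad\theta\in\{0,\pi/2\}.
\]
As in Proposition \ref{propflat}, these are standardized densities, and they belong to $\mathcal G$ for large $n$. They have the same $L^2$-norm, and
\[
(f^{(\theta)}*f^{(\theta)})(0)=(f_0*f_0)(0)\big(1+\tfrac12\gamma^2\cos2\theta\big).
\]
By (\ref{profile}), their values of $\Delta$ differ by $c\gamma^2\asymp n^{-s}$. If $P_0$ is symmetric, the value for $\theta=0$ is $0$. Let $\mathrm e_1$ be the first unit vector. Translating $f^{(\pi/2)}$ by $z=\pi\mathrm e_1/(2\omega)$ leaves $\Delta$ unchanged and gives the density $f_0(x-z)(1+\gamma\cos\omega x_1)$. Its squared Hellinger distance from $f^{(0)}$ is at most $2|z|^2\|\nabla\sqrt{f_0}\|^2\le Ca^2/n$.

{\em The term $n^{-1/2}$.} With $z=n^{1/4}\mathrm e_1$, compare $f_0$ with
\[
\Big(1-\frac an\Big)f_0+\frac a{2n}\big(f_0(\cdot-z)+f_0(\cdot+z)\big).
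\]
The laws of the two samples are within total variation distance $a$. The new density has mean $0$ and is within $O(1/n)$ of $f_0$ in $L^2$. Its fourth moment is larger by $a+o(1)$, so it belongs to $\mathcal G$. Its covariance matrix has determinant $1+an^{-1/2}$. Up to $O(1/n)$, standardization therefore multiplies both $D^2$ and $\Delta$ by $(1+an^{-1/2})^{1/2}$. \qed

\vspace*{4mm}
{\sc Proof of Theorem \ref{thmglobal}.} a) For the coverage, it suffices to consider sequences $P_n$ with $\|\varphi_n-\varphi_0\|\to0$ along which either $D(P_n)\le r_n\log n$ throughout or $D(P_n)>r_n\log n$ throughout.

In the first case $P_0\in\cF_0$, and Proposition \ref{propupper} applies with $\beta=\beta^*$ and $e_n=o_\PP(r_n^2)$. It gives
\[
\widehat D_n-o_\PP(r_n)\le D(P_n)\le\widehat D_n+\rho_n(\beta^*)+o_\PP(r_n).
\]
In the second case, we apply it with $\beta=0$ and obtain
\[
|\widehat D_n-D(P_n)|\le\frac{|\widehat D_n^2-D(P_n)^2|}{D(P_n)}=o_\PP(r_n).
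\]

For the lower bound, apply Proposition \ref{proplower} with $\beta=\beta^*$ to a regular $P_0\in\cF_0$. Then $D_n=o(r_n)$ and $e_n=o(r_n^2)$. By (\ref{twoprior}), $\lambda_n(D,\cF)\ge(1-\varepsilon)^{3/2}\rho_n(P_0,\beta^*)-o(r_n)$. Let $\varepsilon\to0$, and use that regular distributions are dense in $\cF_0$.

b) Apply Lemma \ref{lemexp} with $\oT=T_n$ and $\mu^\circ=\mu^*$, so that $\vartheta_n=\psi_n^2$. The bias $\int(1-w_{T_n})I_\mu^2$ is at most $L^2\psi_n^2$. Since $s\ge1$, we have $T_n\le1/\psi_n$, and (\ref{local}) gives $T_n|\mu-\mu^*|\le CN(\mu)/\psi_n$. Hence, uniformly in $|\nu|\le R$,
\[
|U_n(w_{T_n},\nu)-N(\mu)^2|\le O_\PP(1)\big(\psi_n^2+\psi_nN(\mu)\big).
\]
It follows that $U_n(w_{T_n},\nu)_+^{1/2}=N(\mu)+O_\PP(\psi_n)$ uniformly, and so $\widehat D_n=D+O_\PP(\psi_n)$. The lower bound is in Lemma \ref{lemsimple} a). \qed

\vspace*{3mm}
{\sc Proof of Theorem \ref{thmbeta}.} Since $\beta>0$, each limit of a sequence with $D(P_n)\le n^{-\beta}$ lies in $\cF_0$. Since $\beta+1/2>2\beta^*$, the error $e_n$ of Proposition \ref{propupper} is $o_\PP(r_n^2)$. So $[\widehat D_n^2-\varepsilon r_n^2,\widehat D_n^2+\rho_n(\beta)^2+\varepsilon r_n^2]$ covers $D^2$ with probability tending to $1$, uniformly over the class.

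Conversely, apply Proposition \ref{proplower} to a regular $P_0\in\cF_0$. Then $e_n=o(r_n^2)$. Both priors concentrate on the class, because $D_n+r_n=o(n^{-\beta})$. We conclude as in the previous proof. \qed

\vspace*{3mm}
{\sc Proof of Theorem \ref{thmmean}.} The lower bound is in Lemma \ref{lemsimple} a). For the upper bound, apply Lemma \ref{lemexp} with $\oT=T_n$ and $\nu=0$, so that $\mu=\oX$. If $d+4s\ge4$, then $T_n\le\sqrt n$, and part c) with $\mu^\circ=0$ gives $Z_{T_n}(\oX)=O_\PP(\psi_n^2)$. If $d+4s<4$, then part a) gives $Z_{T_n}(\oX)=O_\PP(\psi_n^2\log n)=o_\PP(n^{-s})$. In both cases,
\begin{equation}\label{meanexp}
\widehat\Delta_n=N(\oX)^2+O_\PP(\psi_n^2+n^{-s})+O_\PP(n^{-1/2})\min\{1,N(\oX)\log n\}.
\end{equation}
Hence $\widehat\Delta_n^{1/2}=N(\oX)+O_\PP(\psi_n+n^{-s/2})$. Finally,
\[
|N(\mu)-N(0)|\le\Big(\int|e^{-\ii t^\top\mu}-1|^2|\varphi(t)|^2\dd t\Big)^{1/2}\le C|\mu|^{\min(s,1)},
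\]
and $\oX=O_\PP(n^{-1/2})$. \qed

\vspace*{3mm}
{\sc Proof of Theorem \ref{thmfixed}.} Approximate $P_0$ by regular distributions in the norm $\|\varphi\|+[\varphi]_s$. Eventually these are asymmetric, and $\cF(P_0,\delta)$ contains a neighborhood of each of them. Their constants in (\ref{defrho}) converge to that of $P_0$. The lower bounds in b) and c) thus follow from Lemma \ref{lemsimple} b). If $s<1$ and $s\le d/4$, then $n^{-1/2}=o(r_n^2)$, and the lower bound in a) follows from Proposition \ref{proplower} with $\beta=0$ and (\ref{twoprior}). It remains to prove the upper bounds.

a) Since $s<d/4$, we have $n^{-1/2}\log n=o(r_n^2)$. Apply Proposition \ref{propupper} with $\beta=0$. Along every sequence with $\|\varphi_n-\varphi_0\|\to0$, the interval
\[
\big[\widehat D_n^2-\varepsilon r_n^2,\ \widehat D_n^2+\rho_n(P_0,0)^2+\varepsilon r_n^2\big]
\]
covers $D(P_n)^2$ with probability tending to $1$. By a diagonal argument, there is a $\delta>0$ for which its coverage on $\cF(P_0,\delta)$ is at least $1-\alpha$ for all large $n$. Since $[\varphi_0]_s<L$, we have $\rho_n(P_0,0)\asymp r_n$, and the assertion follows as $\varepsilon\to0$.

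b) For each weight used in $\widehat D_n^2$, the bias and the term $Z_T(\mu)$ in Lemma \ref{lemexp} a) are uniformly of order $\psi_n^2n^{o(1)}$. This is $o(n^{-1/2})$, because $s>d/4$. Hence $U_n(W,\nu)=N(\mu)^2+O_\PP(n^{-1/2})$ uniformly, and $\widehat D_n^2=D^2+O_\PP(n^{-1/2})$.

c) By (\ref{profile}),
\[
|N(\mu)^2-N(0)^2|\le\frac12\int|e^{-2\ii t^\top\mu}-1|\,|\varphi(t)|^2\dd t\le C|\mu|^{\min(2s,1)} .
\]
Together with (\ref{meanexp}), this gives $\widehat\Delta_n-\Delta=O_\PP(n^{-1/2}+\psi_n^2+n^{-s})$. \qed

\end{document}
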